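\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Recovering the shocks from the threshold of an investment problem with two uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a project with isoelastic profit, whose demand and investment cost are independent jump-diffusions with positive volatilities. We ask what the optimal investment threshold, known exactly as a function of the discount rate, reveals about the shocks. One such curve is not enough: near double exponential demand jumps, when the cost jumps have lighter tails, there are families of jump laws with any number of parameters that share the same curve. In contrast, among models whose joint Laplace exponent has an open domain, the curves for any two values of the demand drift determine that exponent. This covers deterministic, lognormal and double exponential jumps. For arbitrary jump laws with finite expected demand, profit and cost, three suitably chosen drifts suffice. Repeating the observations at a second elasticity determines the laws of demand and cost separately. With open domains this takes four curves, and none of them can be omitted. The main tool is that a threshold curve provides an X-ray of the graph of the exponent.
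\end{abstract}

\section{Introduction}

A firm that can postpone an irreversible investment waits until the project is worth more than it costs. In the basic models of real options this policy is summarized by one number, the investment threshold. When revenue and cost are both geometric Brownian motions, the threshold applies to their ratio, and uncertainty enters only through the variance of that ratio. See \cite{MS} and Chapter 6.5 of \cite{DP}.

Nunes and Pimentel \cite{NP} add shocks to both factors. In their model the demand $\boldsymbol X$ and the investment cost $\boldsymbol I$ are independent jump-diffusions, the profit is proportional to $X_t^\theta$, and the firm invests when $X_t^\theta/I_t$ reaches a level $q^\star$. They make two observations about this level. First, their numerical experiments indicate that it depends little on the law of the jumps, and their comparative statics use jumps of a fixed size. Second, most demand parameters move it in the same way as the corresponding cost parameters.

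These observations suggest an inverse question. Can different jump laws give \emph{exactly} the same investment policy, and can the policy tell a demand shock from a cost shock? One number cannot determine a law, so we take as data the \emph{threshold curve} $\rho\mapsto q^\star(\rho)$, where $\rho$ is the discount rate. We then ask how many such curves are needed.

The curve depends on the two processes only through the exponent $\Psi$ defined by $\E[X_t^{\theta z}I_t^{1-z}]=e^{t\Psi(z)}$, with $X_0=I_0=1$. We call the model \emph{regular} if the set of real $z$ where $\Psi$ is finite is open. In the setting of \cite{NP}, recalled in Section 2, we prove the following.
\begin{itemize}
\item Among regular models, the curves for any two demand drifts determine $\Psi$ (Proposition \ref{two}).
\item Without regularity, three suitably chosen drifts determine $\Psi$. The choice depends on two constants, which can be read from the curves for any two drifts (Lemma \ref{small} and Proposition \ref{three}).
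\item The same data at a second elasticity determine the laws of both processes (Corollary \ref{four}). For regular models this makes four curves, and none can be omitted (Proposition \ref{swap}).
\item One curve can leave arbitrarily many parameters of the demand jump law undetermined, even if the cost process and the drift, volatility, jump intensity and mean jump of the demand are known. This happens for double exponential demand jumps and cost jumps with lighter tails (Proposition \ref{one}).
\end{itemize}

The direct problem is well understood. The threshold for a L\'evy process is given by a Wiener--Hopf factor \cite{Mordecki,Boyarchenko}, and two factors reduce to one by a change of numeraire \cite{FM}. Inverse stopping problems have been solved for diffusions, using the \emph{values} of a family of perpetual options \cite{EH,HK,Klimmek}. L\'evy exponents have been recovered from the prices of power payoffs \cite{BH}. Here no values are observed, and changing the level of the cost gives no information, because the policy is scale invariant.

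The closest results that we know are in probability theory. Kwa\'snicki \cite{Kwasnicki} proves that a nontrivial random walk is determined by its upward space-time Wiener--Hopf factor, which is a function of two variables. A threshold curve gives the corresponding factor at a single value of the space variable. It is therefore analogous to the sequence $\E|S_n|$ for a random walk $S_n$. Following a question of Klebanov, Braverman, Mallows and Shepp \cite{BMS} found different walks that share this sequence. The uniqueness theorems of \cite{BMS,IC} concern symmetric laws. We make no symmetry assumption, and to our knowledge uniqueness from finitely many drifts is new.

Two ideas are borrowed from other subjects. The proof of Proposition \ref{two} adapts the equal-area argument for Hammer's X-ray problem \cite{GM}. Two directions do not determine bounded convex bodies in general, but they turn out to suffice for the unbounded sets that arise here. The deformation in Proposition \ref{one} imitates the shearing of a potential well that preserves its periods \cite[\S 12]{LL}. The need for two curves is also reminiscent of Borg's two-spectra theorem \cite{Borg}.

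Section 2 describes the model and computes the threshold. Section 3 solves the inverse problem, and Section 4 constructs changes in the shocks that leave threshold curves unchanged. Section 5 concludes, and Section 6 contains the proofs of three lemmas.

\section{The model}

In this section we recall the model of \cite{NP} and express its threshold in a form suited to the inverse problem.

\subsection{The dynamics of demand and cost}

The demand is
\[
X_t=X_0\exp\Big[\Big(\mu_X-\frac{\sigma_X^2}{2}-\lambda_Xm_X\Big)t+\sigma_XW^X_t\Big]\prod_{k=1}^{N^X_t}(1+U^X_k).
\]
Here $\sigma_X>0$, $W^X$ is a Brownian motion and $N^X$ is a Poisson process with rate $\lambda_X\ge0$. The $U^X_k$ are copies of a random variable $U^X>-1$ with finite mean $m_X$. The cost $I_t$ has the same form, with index $I$, and all these ingredients are independent. We fix an elasticity $\theta>0$ and assume $\E[(1+U^X)^\theta]<\infty$. Unless an initial state is specified, $X_0=I_0=1$.

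We have $\E[X_t^z]=e^{t\psi_X(z)}$, with
\[
\psi_X(z)=\mu_Xz+\frac{\sigma_X^2}{2}z(z-1)+\lambda_X\E\big[(1+U^X)^z-1-zU^X\big],
\]
and likewise for the cost. The \emph{exponent} of the model is
\begin{equation}\label{Psi}
\Psi(z)=\psi_X(\theta z)+\psi_I(1-z)=\frac{\sigma^2}{2}z^2+bz+J(z),
\end{equation}
where $\sigma^2=\theta^2\sigma_X^2+\sigma_I^2$,
\[
b=\theta\Big(\mu_X-\frac{\sigma_X^2}{2}-\lambda_Xm_X\Big)-\Big(\mu_I+\frac{\sigma_I^2}{2}-\lambda_Im_I\Big),
\]
and $J(z)$ is a constant plus $\lambda_X\E[(1+U^X)^{\theta z}]+\lambda_I\E[(1+U^I)^{1-z}]$.

Let $D\supseteq[0,1]$ be the real interval where $\Psi$ is finite, and put $\Psi=+\infty$ on $\R\setminus D$. The function $J$ is holomorphic for $\Re z$ in the interior of $D$, and bounded for $\Re z$ in a compact subset of $D$. For $x$ in the interior of $D$ and real $y$,
\begin{equation}\label{ridge}
\Psi''(x)\ge\sigma^2\qquad\text{and}\qquad \Re\Psi(x+\ii y)\le\Psi(x)-\frac{\sigma^2}{2}y^2 .
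\end{equation}

The model is \emph{regular} if $D$ is open. This holds, for instance, if each of $\log(1+U^X)$ and $\log(1+U^I)$ is bounded, normal or double exponential. In a regular model $\Psi$ tends to $+\infty$ at both ends of $D$. At a finite end this follows from Fatou's lemma, and at an infinite end from \eqref{ridge}.

We will also use the function
\begin{equation}\label{G}
G(t)=\E\big[\min(X_t^\theta,I_t)\big]=\frac1{2\pi\ii}\int_{\Re z=1/2}e^{t\Psi(z)}\frac{dz}{z(1-z)} .
\end{equation}
The second equality is Lewis's formula \cite{Lewis}. It follows by Fubini's theorem from the identity $\min(u,v)=\frac1{2\pi\ii}\int_{\Re z=1/2}u^zv^{1-z}\frac{dz}{z(1-z)}$, valid for $u,v>0$.

\subsection{The valuation model and its threshold}

A firm that decides to invest at time $\tau$ pays $I_\tau$. From time $\tau+n$ onwards it receives the additional profit flow $\kappa X_t^\theta$, where $n\ge0$ and $\kappa>0$. A discount rate is \emph{admissible} if $\rho>\max\{\Psi(0),\Psi(1)\}$. With $h=\rho-\Psi(1)$, the problem of the firm is \cite[Proposition 1]{NP}
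\[
V(x,i)=\sup_\tau\E^{(x,i)}\Big[e^{-\rho\tau}\Big(\frac{\kappa e^{-hn}}{h}X_\tau^\theta-I_\tau\Big)\mathbf 1_{\{\tau<\infty\}}\Big].
\]
The next proposition is a combination of known results.

\begin{proposition}\label{direct}
For every admissible $\rho$, the stopping region is $\{x^\theta/i\ge q^\star(\rho)\}$, where
\begin{equation}\label{q}
q^\star(\rho)=\frac{e^{(\rho-\Psi(1))n}}{\kappa}\exp\int_0^\infty\big(e^{-t}-e^{-\rho t}G(t)\big)\frac{dt}{t}.
\end{equation}
The restriction of $q^\star$ to any open interval of admissible rates determines $n$ and $G$.
\end{proposition}

\begin{proof}
Let $Z$ be a L\'evy process with $\E[e^{Z_1}]<e^\delta$, where $\delta>0$. Let $M$ be its supremum up to an independent exponential time with rate $\delta$. By \cite[Theorem 1]{Mordecki}, $c=\E[e^M]$ is finite and
\[
\sup_\tau\E\big[e^{-\delta\tau}(se^{Z_\tau}-1)^+\big]=\E\big[(se^M/c-1)^+\big],
\]
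with stopping region $\{s\ge c\}$. By the Wiener--Hopf factorization \cite[Section 45]{Sato},
\[
\log c=\int_0^\infty e^{-\delta t}\,\E\big[(e^{Z_t}-1)^+\big]\frac{dt}t .
\]

As in \cite{FM}, we pass to the measure with density process $e^{-\mu_It}I_t$. Under this measure $Z_t=\log(X_t^\theta/I_t)$ is a L\'evy process for the filtration of $(\boldsymbol X,\boldsymbol I)$, with Laplace exponent $\Psi-\Psi(0)$. The ratio $V(x,i)/i$ is the value above, with $\delta=\rho-\Psi(0)$ and $s=\kappa e^{-hn}x^\theta/(hi)$. Hence $q^\star=he^{hn}c/\kappa$, and
\[
\log c=\int_0^\infty\big(e^{-ht}-e^{-\rho t}G(t)\big)\frac{dt}t .
\]
Adding $\log h=\int_0^\infty(e^{-t}-e^{-ht})\,dt/t$ gives \eqref{q}.

It follows that $q^\star$ is analytic and that
\[
\frac{d}{d\rho}\log q^\star(\rho)=n+\int_0^\infty e^{-\rho t}G(t)\,dt .
\]
Letting $\rho\to\infty$ gives $n$, and inverting the Laplace transform gives $G$.
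\end{proof}

\begin{rem}
If $X_t^\theta/I_t$ has no upward jumps, then $c=r_0/(r_0-1)$, where $r_0>1$ solves $\Psi(r_0)=\rho$. This is the form of the threshold in \cite{NP}, once the sign of the term $\sigma_I^2r/2$ in the function $j$ of that preprint is corrected. With upward jumps the ratio can overshoot the threshold, and that closed form does not apply. We always work with the exact threshold \eqref{q}.
\end{rem}

\section{The inverse problem}

In this section we compare two models with the same elasticity, and we mark the quantities of the second one with a tilde. Raising the demand drift by $a/\theta$ replaces $\Psi$ by
\[
\Psi_a(z)=\Psi(z)+az .
\]
We denote the corresponding functions by $G_a$ and $q_a^\star$. We write $q_a^\star=\tilde q_a^\star$ if the two curves agree on an open interval of rates that are admissible for both. By Proposition \ref{direct}, this implies $G_a=\tilde G_a$, even if $n$ and $\kappa$ are unknown.

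\subsection{Reducing to a problem about chords}

In a regular model, for every $y>\min\Psi$ the equation $\Psi(z)=y$ has two real roots $z_-(y)<z_+(y)$. For real $z\ne0,1$ we put
\[
\ell(z)=\log\Big|\frac z{1-z}\Big|,\qquad\text{so that}\qquad \ell'(z)=\frac1{z(1-z)} .
\]
The next lemma says that the threshold curve determines the lengths of the horizontal chords of the graph of $\Psi$, measured in the coordinate $\ell$. In this sense it is an X-ray of the region above the graph. The proof is in Section \ref{pf:chords}.

\begin{lemma}\label{chords}
If two regular models have $G=\tilde G$, then $\min\Psi=\min\tilde\Psi$ and
\begin{equation}\label{xray}
\ell(z_+(y))-\ell(z_-(y))=\ell(\tilde z_+(y))-\ell(\tilde z_-(y))
\end{equation}
for every $y>\min\Psi$ other than $\Psi(0)$, $\Psi(1)$, $\tilde\Psi(0)$ and $\tilde\Psi(1)$.
\end{lemma}

Applied to $\Psi_a$, the lemma gives the chords of slope $-a$ of the graph of $\Psi$. So a change of drift turns the direction of the X-ray.

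\subsection{Regular models and two drifts}

\begin{proposition}\label{two}
If two regular models satisfy $q_a^\star=\tilde q_a^\star$ for two different values of $a$, then $\Psi=\tilde\Psi$.
\end{proposition}

\begin{proof}
Taking the smaller drift as the reference, we may assume that the two values are $0$ and $a>0$. We consider only \emph{horizontal} lines $L(z)=y$ and \emph{oblique} lines $L(z)=y-az$. Such a line is \emph{high} if it lies strictly above the graphs of $\Psi$ and $\tilde\Psi$ on $[0,1]$. A high line meets each graph once to the left of $0$ and once to the right of $1$. A \emph{common point} is a point that lies on both graphs.

\medskip\noindent\emph{i) Two consequences of Lemma \ref{chords}.}
The function $\ell$ is strictly decreasing on $(-\infty,0)$ and on $(1,\infty)$. Hence, by \eqref{xray}, a high line that contains a common point on one side of $[0,1]$ also contains one on the other side.

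Next, for a high line $L$ put
\[
f_L=\min(\Psi,L)-\min(\tilde\Psi,L),
\]
which is a Lipschitz function with compact support. Substituting $v=\Psi(z)$ on each monotone branch gives
\[
\int_{\min\Psi}^y\big[\ell(z_+(v))-\ell(z_-(v))\big]dv=\int_{z_-(y)}^{z_+(y)}\ell(z)\Psi'(z)\,dz .
\]
So Lemma \ref{chords} yields $\int_\R\ell f_L'\,dz=0$ for horizontal $L$. The same computation with $\Psi_a$ and $\tilde\Psi_a$ gives this identity for oblique $L$. If $L_1$ and $L_2$ are both high, then $f_{L_2}-f_{L_1}$ vanishes near $[0,1]$. We can therefore integrate by parts, and we get
\begin{equation}\label{area}
\int_\R\frac{f_{L_2}(z)-f_{L_1}(z)}{z(z-1)}\,dz=0 .
\end{equation}
The two lines need not be parallel.

\medskip\noindent\emph{ii) There are common points at arbitrarily large heights.}
Suppose not. Then $z_+(v)-\tilde z_+(v)$ has a constant sign for large $v$, say $z_+(v)<\tilde z_+(v)$. By \eqref{xray}, also $z_-(v)<\tilde z_-(v)$. Define
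\[
e(z,v)=\mathbf 1_{\{v<\Psi(z)\}}-\mathbf 1_{\{v<\tilde\Psi(z)\}} .
\]
For $v$ above some $v_0$, this function equals $1$ on $(z_+(v),\tilde z_+(v)]\subset(1,\infty)$, equals $-1$ on $[z_-(v),\tilde z_-(v))\subset(-\infty,0)$, and vanishes elsewhere. The part of its support with $v\le v_0$ is bounded.

Take $L_1(z)=y$ and $L_2(z)=y-a(z-\frac12)$, with $y$ so large that both lines are high and pass above that bounded set. We have
\[
f_{L_2}(z)-f_{L_1}(z)=\int_{L_1(z)}^{L_2(z)}e(z,v)\,dv .
\]
For $z>1$ the integrand is nonnegative and $L_2<L_1$. For $z<0$ the integrand is nonpositive and $L_2>L_1$. Thus $f_{L_2}-f_{L_1}\le0$, with strict inequality on $(z_+(y),\tilde z_+(y))$. This contradicts \eqref{area}.

\medskip\noindent\emph{iii) The areas between the graphs form a periodic sequence.}
Assume now that $\Psi\ne\tilde\Psi$. Since both functions blow up at the ends of their domains, they do not agree identically on $D\cap\tilde D$. By analyticity, there are only finitely many common points below any given height. By i) and ii), the common points above a sufficiently large height can be listed as $(l_k,y_k)$ and $(r_k,y_k)$, $k\ge1$, with
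\[
\cdots<l_2<l_1<0,\qquad 1<r_1<r_2<\cdots,\qquad 1\le y_1<y_2<\cdots,
\]
and the horizontal lines at the heights $y_k$ are high.

The oblique line through $(r_k,y_k)$ is also high. So it contains a point $(l_{k'},y_{k'})$, and $k'>k$ because $a>0$. The index $k'$ increases with $k$. It skips no value, since the oblique line through a skipped point would give a common point strictly between $r_k$ and $r_{k+1}$. Hence $k'=k+p$ for a fixed $p\ge1$, and
\begin{equation}\label{heights}
y_{k+p}-y_k=a(r_k-l_{k+p}).
\end{equation}
Define the weighted areas
\[
\mathcal R_k=\int_{r_k}^{r_{k+1}}\frac{\Psi-\tilde\Psi}{z(z-1)}\,dz,\qquad
\mathcal L_k=\int_{l_{k+1}}^{l_k}\frac{\Psi-\tilde\Psi}{z(z-1)}\,dz .
\]
They are nonzero, because $\Psi-\tilde\Psi$ has no zero inside these intervals. If a high line $L$ passes through common points with abscissas $l<r$, then $f_L$ equals $\Psi-\tilde\Psi$ on $[l,r]$ and vanishes elsewhere. So \eqref{area} gives $\mathcal R_k+\mathcal L_k=0$ for consecutive horizontal lines, and $\mathcal R_k+\mathcal L_{k+p}=0$ for consecutive oblique lines. Therefore $\mathcal R_{k+p}=\mathcal R_k$, and there is $c>0$ such that $|\mathcal R_k|\ge c$ for all $k$.

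\medskip\noindent\emph{iv) These areas cannot stay away from zero.}
On $[r_k,r_{k+1}]$ both functions take values in $[y_k,y_{k+1}]$, so
\begin{equation}\label{box}
c\le(y_{k+1}-y_k)\big(\ell(r_k)-\ell(r_{k+1})\big).
\end{equation}
Since $\Psi''\ge\sigma^2$, we have $r_k-l_k=O(\sqrt{y_k})$. Then \eqref{heights} gives $y_{k+p}-y_k\le C\sqrt{y_{k+p}}$, and thus $\sqrt{y_{k+p}}-\sqrt{y_k}\le C$. It follows that $y_k=O(k^2)$ and
\[
y_{k+1}-y_k\le y_{k+p}-y_k=O(k).
\]
By \eqref{box}, the series $\sum_k(\ell(r_k)-\ell(r_{k+1}))$ diverges. But $\ell$ is positive on $(1,\infty)$, so its sum is at most $\ell(r_1)$. This contradiction proves that $\Psi=\tilde\Psi$.
\end{proof}

\subsection{Arbitrary jumps and three drifts}

When the tails are heavy, the graph of $\Psi$ may end at a finite height, and the previous argument fails. We then use the complex roots of $\Psi_a(z)=y$ as $y\to-\infty$. We need two lemmas, which are proved in Sections \ref{pf:small} and \ref{pf:decay}.

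\begin{lemma}\label{small}
For any model, the functions $G_a$ for two different values of $a$ determine $\sigma$ and $b$.
\end{lemma}

\begin{lemma}\label{decay}
Let $K$ and $K'$ be the curves $\Re z=\xi_1(\Im z)$ and $\Re z=\xi_2(\Im z)$, $\Im z\ge Y$. Assume that $\xi_1<\xi_2$ are analytic, that their derivatives tend to $0$, and that they converge to limits at distance $d>0$. Let $F\not\equiv0$ and $\eta$ be holomorphic near the closed region between the curves, with $F\to0$ and $\eta=O(|z|^{-2})$ at infinity in that region. If $F$ is real on $K$ and $Fe^\eta$ is real on $K'$, then there is an integer $m\ge1$ such that
\[
\frac{\log|F(z)|}{\Im z}\longrightarrow-\frac{\pi m}{d}\qquad\text{as }z\to\infty\text{ along }K .
\]
\end{lemma}

\begin{proposition}\label{three}
Given any model, choose $a_1,a_2,a_3$ so that the numbers $x_k=-(b+a_k)/\sigma^2$ satisfy
\[
0<x_1<x_2<x_3<1\qquad\text{and}\qquad\frac{x_3-x_1}{x_2-x_1}\notin\mathbb Q .
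\]
If a second model has $\tilde q^\star_{a_k}=q^\star_{a_k}$ for $k=1,2,3$, then $\tilde\Psi=\Psi$. Neither model needs to be regular.
\end{proposition}

\begin{proof}
By Lemma \ref{small}, $\tilde\sigma=\sigma$ and $\tilde b=b$. After a change of the time unit, $\sigma^2=2$. Writing the index $k$ for $a_k$, we then have
\[
\Psi_k(z)=z^2-2x_kz+J(z),\qquad\tilde\Psi_k(z)=z^2-2x_kz+\tilde J(z).
\]
We must show that $\Delta=\tilde J-J$ vanishes. The estimates below hold as $\Im z\to+\infty$, uniformly for $\Re z$ in compact subintervals of $(0,1)$. In such a half-strip $J$, $\tilde J$ and each of their derivatives are bounded, by Cauchy's estimates.

There is a holomorphic square root $w_k$ of $\Psi_k$ with
\[
w_k(z)=z-x_k+O(|z|^{-1}),\qquad w_k'(z)=1+O(|z|^{-1}).
\]
It is injective far up in the half-strip, since there $\Re w_k'>0$. The set where $w_k$ is imaginary is an analytic curve $K_k$, of the form $\Re z=\xi(\Im z)$ with $\xi\to x_k$ and $\xi'\to0$. Along it $\Psi_k$ is real and decreases to $-\infty$. The same statements hold for the second model. The map $\Gamma_k=\tilde w_k^{-1}\circ w_k$ sends $K_k$ to $\tilde K_k$ and satisfies
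\[
\tilde\Psi_k\circ\Gamma_k=\Psi_k,\qquad\Gamma_k(z)=z+O(|z|^{-1}).
\]
Integrating along a segment, we define
\[
s_k(z)=\int_z^{\Gamma_k(z)}\frac{du}{u(1-u)} .
\]

\medskip\noindent\emph{i) The function $s_k$ is real on $K_k$ at large heights.}
In \eqref{G} for $G_k$, we deform the line of integration into the mirror image of a tail of $K_k$, followed by a compact arc and by that tail. This is allowed by \eqref{ridge}. We do the same for $\tilde G_k$. We parametrize all the tails by the value $y\in(-\infty,-R]$ of the exponent, and we let $z(y)$ be the corresponding point of $K_k$. Since $G_k=\tilde G_k$, subtraction gives
\[
\int_{-\infty}^{-R}e^{ty}\varphi(y)\,dy=\int_{\mathbb C}e^{tw}\,\mu(dw),\qquad\varphi(y)=\frac d{dy}\Im s_k(z(y)).
\]
Here $\varphi$ is continuous and integrable, and $\mu$ is a complex measure with compact support, which comes from the two arcs. Taking Laplace transforms in $t$, we get
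\[
\int_{-\infty}^{-R}\frac{\varphi(y)}{\rho-y}\,dy=\int_{\mathbb C}\frac{\mu(dw)}{\rho-w}
\]
for large real $\rho$, and hence for all $\rho$ of large modulus off the negative axis. The right-hand side is holomorphic across that axis near infinity. By the Stieltjes inversion formula, $\varphi$ vanishes near $-\infty$. As $s_k\to0$, the claim follows.

\medskip\noindent\emph{ii) The three functions $w_ks_k$ almost coincide.}
We have
\begin{align*}
-\Delta(z)&=\tilde\Psi_k(\Gamma_k(z))-\tilde\Psi_k(z)\\
&=(\Gamma_k(z)-z)\big(2(z-x_k)+\tilde J'(z)+O(|z|^{-1})\big)\\
&=(\Gamma_k(z)-z)\,w_k(z)\Big(2+\frac{\tilde J'(z)}z\Big)\big(1+O(|z|^{-2})\big),
\end{align*}
and also
\[
s_k(z)=\frac{\Gamma_k(z)-z}{z(1-z)}\big(1+O(|z|^{-2})\big).
\]
Both error factors are holomorphic, because they come from averages over the segment from $z$ to $\Gamma_k(z)$. Hence $F_k=\ii w_ks_k$ satisfies
\[
F_k(z)=\frac{-\ii\,\Delta(z)}{z(1-z)\big(2+\tilde J'(z)/z\big)}\big(1+O(|z|^{-2})\big).
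\]
The fraction does not depend on $k$. So $F_k=F_1e^{\eta_k}$, with $\eta_k$ holomorphic and $O(|z|^{-2})$, and $F_1\to0$. By i), $F_k$ is real on $K_k$.

\medskip\noindent\emph{iii) Conclusion.}
If $\Delta\not\equiv0$, then $F_1\not\equiv0$. We apply Lemma \ref{decay} to $F_1$ twice, with the pairs $(K_1,K_2)$ and $(K_1,K_3)$. This gives positive integers $m$ and $m'$ such that $m/(x_2-x_1)=m'/(x_3-x_1)$, contrary to the irrationality assumption. Thus $\tilde\Psi=\Psi$ on $(0,1)$. A moment generating function on an interval determines the law, so the two exponents agree everywhere.
\end{proof}

By Lemma \ref{small}, an observer who knows nothing about the model can find $\sigma$ and $b$ from two curves, and then choose the three drifts.

\subsection{Separating demand from cost}

By \eqref{Psi}, the exponent determines the law of either process once the law of the other is known. If neither is known, a second elasticity separates them.

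\begin{corollary}\label{four}
Let $0<\theta<\theta'$. Suppose that, at each of these two elasticities, the pairs $(\boldsymbol X,\boldsymbol I)$ and $(\tilde{\boldsymbol X},\tilde{\boldsymbol I})$ satisfy the hypotheses of Proposition \ref{two} or those of Proposition \ref{three}. Then $\boldsymbol X$ and $\tilde{\boldsymbol X}$ have the same law, and so do $\boldsymbol I$ and $\tilde{\boldsymbol I}$.
\end{corollary}

\begin{proof}
Put $\delta=\tilde\psi_X-\psi_X$. The exponents agree at both elasticities, so for $z\in[0,1]$
\[
\delta(\theta z)=\psi_I(1-z)-\tilde\psi_I(1-z)=\delta(\theta'z).
\]
Thus $\delta(r)=\delta(r\theta/\theta')$ on $[0,\theta']$. Iteration and continuity give $\delta(r)=\delta(0)=0$. Then also $\psi_I=\tilde\psi_I$ on $[0,1]$, and the laws agree.
\end{proof}

\section{Changes that the threshold does not detect}

In this section we show that no curve can be dropped from Proposition \ref{two}, or from the regular case of Corollary \ref{four}.

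\subsection{Changes in the jumps of the demand}

Formula \eqref{G} is invariant under the replacement of $\Psi(z)$ by $\Psi(1-z)$. This exchanges $\boldsymbol X^\theta$ and $\boldsymbol I$, and is a form of the duality in \cite{FM}. The ambiguity left by one curve can be much larger than this symmetry. We show this for the double exponential jumps of \cite{Kou}.

\begin{proposition}\label{one}
Let $\lambda_X>0$, $\alpha<0$ and $\beta>\max\{1,1/\theta\}$. Assume that $\theta\log(1+U^X)$ has the density
\[
p(x)=c_+e^{-\beta x}\mathbf 1_{\{x\ge0\}}+c_-e^{-\alpha x}\mathbf 1_{\{x<0\}},\qquad c_\pm>0,
\]
and that $\E[(1+U^I)^{1-z}]$ is finite on a neighborhood of $[\alpha,\beta]$. Let $\mathcal Z\subset(\alpha,\beta)$ be a finite set containing $0$, $1$ and $1/\theta$.

Then for every $N$ there is a family of pairwise different laws of $U^X$, indexed by a ball of $\R^N$ and containing the given law, with the following properties.
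\begin{itemize}
\item They have the same moments $\E[(1+U^X)^{\theta z}]$ for $z\in\mathcal Z$, and in particular the same mean $m_X$.
\item With everything else unchanged, they give regular models with the same threshold $q^\star(\rho)$, for all $n$, $\kappa$ and admissible $\rho$.
\end{itemize}
\end{proposition}

\begin{proof}
The idea is to slide each horizontal chord of the graph of $\Psi$ while keeping its length in the coordinate $\ell$. We have to do this in such a way that the result is still the exponent of a model.

Write $\Sigma_\epsilon=\{\alpha-\epsilon\le\Re z\le\beta+\epsilon\}$. For small $\epsilon$, the exponent extends meromorphically to a neighborhood of $\Sigma_{2\epsilon}$ as
\[
\Psi(z)=\frac{\sigma^2}2z^2+bz+J_0(z)+\frac{\lambda_Xc_+}{\beta-z}+\frac{\lambda_Xc_-}{z-\alpha},
\]
with $J_0$ holomorphic and bounded. In this proof $\Psi$ denotes the extension.

\medskip\noindent\emph{i) Two values that $\Psi$ omits.}
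For large $C_0$, the convex set
\[
\Pi=\{w:\Re w\le C_0-(\Im w)^2/C_0\}
\]
contains $\Psi(z)$ whenever $\Re z=\frac12$, and also whenever $z\in\Sigma_0$ and $|\Im z|\ge1$. On the rest of $\Sigma_0\setminus\{\alpha,\beta\}$, the function $\Re\Psi$ is bounded below, because the two fractions have nonnegative real part. So for large $R$ the points $\omega_\pm=-R\pm\ii R$ lie outside $\Pi$ and are not values of $\Psi$ on $\Sigma_0$. The equations $\Psi=\omega_\pm$ have finitely many solutions in $\Sigma_{2\epsilon}$. After decreasing $\epsilon$, they have none.

\medskip\noindent\emph{ii) The deformation.}
Consider the real rational functions $S$ that have poles only at $\omega_\pm$, are $O(|w|^{-3})$ at infinity, and vanish on $\Psi(\mathcal Z)$. They form a space of infinite dimension. We fix a subspace of dimension $N$ with a norm, and take $S$ in a small ball around $0$. The constants $C$ below do not depend on $S$.

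The function $s=S\circ\Psi$ is holomorphic on $\Sigma_{2\epsilon}$. It vanishes to order at least three at $\alpha$ and $\beta$, and $|s(u)|\le C\|S\|(1+|u|)^{-6}$. Define
\begin{equation}\label{Gamma}
\Gamma(u)=u+\frac{s(u)\,u(1-u)}{1+s(u)u},\qquad\text{so that}\qquad\frac{\Gamma}{1-\Gamma}=(1+s)\frac{u}{1-u}.
\end{equation}
On $\Sigma_\epsilon$ we have
\[
|\Gamma(u)-u|+|\Gamma'(u)-1|\le C\|S\|(1+|u|)^{-4}.
\]
For small $\|S\|$, the map $\Gamma$ is therefore injective on the convex set $\Sigma_\epsilon$, and its image contains $\Sigma_{\epsilon/2}$ by Rouch\'e's theorem. It fixes $\alpha$, $\beta$ and the points of $\mathcal Z$, and $\Gamma'(\alpha)=\Gamma'(\beta)=1$.

Put $\tilde\Psi=\Psi\circ\Gamma^{-1}$ and $\Delta=\tilde\Psi-\Psi$. The simple poles cancel, so $\Delta$ is holomorphic in $\Sigma_{\epsilon/2}$. It is real on the real axis, vanishes on $\mathcal Z$, and satisfies
\[
|\Delta(z)|\le C\|S\|(1+|z|)^{-3}.
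\]
Outside two fixed small discs around $\alpha$ and $\beta$, this bound follows from $|\Psi'(z)|\le C(1+|z|)$. Inside them it follows from the maximum principle.

\medskip\noindent\emph{iii) The function $\tilde\Psi$ is the exponent of a model.}
Let
\[
k(x)=\frac1{2\pi\ii}\int_{\Re z=c}e^{-zx}\Delta(z)\,dz .
\]
This is a real function that does not depend on $c\in[\alpha,\beta]$. Taking $c=\beta$ for $x\ge0$ and $c=\alpha$ for $x<0$ gives $|k|\le C\|S\|p$. By Fourier inversion, $\Delta(z)=\int e^{zx}k(x)\,dx$ for $\alpha<\Re z<\beta$.

For small $\|S\|$, the function $\tilde p=p+k/\lambda_X$ lies between $p/2$ and $3p/2$. Since $\Delta$ vanishes on $\mathcal Z$, it is a probability density with the required moments. As $m_X$ is unchanged, the model in which $\tilde p$ replaces $p$ has exponent $\tilde\Psi$. Its domain is $(\alpha,\beta)$, so it is regular.

\medskip\noindent\emph{iv) The thresholds agree.}
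In \eqref{G} for $\tilde G$, we move the path to $\Gamma(\frac12+\ii\R)$ and substitute $z=\Gamma(u)$. By \eqref{Gamma},
\[
\frac{dz}{z(1-z)}=\frac{du}{u(1-u)}+\frac{ds}{1+s}.
\]
Therefore, for $t>0$,
\[
\tilde G(t)-G(t)=\frac1{2\pi\ii}\int_{\Psi(1/2+\ii\R)}e^{tw}\frac{S'(w)}{1+S(w)}\,dw .
\]
For small $\|S\|$, the fraction is holomorphic and bounded on the convex set $\Pi$, which contains the path. So the part of the path between $\Psi(\frac12-\ii y)$ and $\Psi(\frac12+\ii y)$ can be replaced by a vertical segment. This segment has length $O(y)$, and its real part is at most $\Psi(\frac12)-\sigma^2y^2/2$. Letting $y\to\infty$ gives $\tilde G=G$. As $\tilde\Psi$ and $\Psi$ agree at $0$ and $1$, formula \eqref{q} gives the same thresholds.

Finally, $\Gamma$ is an increasing bijection of $(\alpha,\beta)$, so $\tilde z_+(y)=\Gamma(z_+(y))$. By \eqref{Gamma},
\[
\log(1+S(y))=\ell(\tilde z_+(y))-\ell(z_+(y))
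\]
for large $y$. Thus $\tilde\Psi$ determines $S$, and the laws are pairwise different.
\end{proof}

By Proposition \ref{two}, any two members of this family have different threshold curves at every other value of the demand drift.

\subsection{Changes in the jumps of both processes}

\begin{proposition}\label{swap}
Let $\theta\ne\theta'$ be positive. There are two pairs $(\boldsymbol X,\boldsymbol I)$ with different laws, each with finitely many jump sizes, whose curves $q_a^\star$ agree for every $a$ at the elasticity $\theta$, and for $a=0$ at the elasticity $\theta'$.
\end{proposition}

\begin{proof}
Put $\gamma=\theta'/\theta$. For $A$ in the real span of the six functions $e^{\pm\gamma^jz}-1$, $0\le j\le2$, let
\[
B(z)=A(\gamma z)-A(z).
\]
Then $B(z)+B(1-z)$ lies in the span of the four functions $\cosh(\gamma^j(z-\frac12))$, $0\le j\le3$. So the requirements $B(1-z)=-B(z)$ and $A(1)=0$ amount to five linear conditions, and some $A\ne0$ satisfies them. We fix such an $A$ and define
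\[
\phi(z)=z^2+M\sum_{j=0}^3\big(e^{\gamma^jz}+e^{-\gamma^jz}-2\big),
\]
\[
\psi_X^\pm(\theta'z)=\phi(z)\pm A(\gamma z),\qquad\psi_I^\pm(z)=\phi(z)\mp A(1-z).
\]
Since $A(0)=A(1)=0$, for large $M$ each right-hand side is $z^2$ plus a combination of the functions $e^{\pm\gamma^jz}-1$, $0\le j\le3$, with positive coefficients. Hence these formulas define two pairs of jump-diffusions with finitely many jump sizes. Their laws differ because $A\ne0$.

At the elasticity $\theta$, both pairs have the exponent $\phi(z/\gamma)+\phi(1-z)$. At the elasticity $\theta'$, their exponents are
\[
\Psi^\pm(z)=\phi(z)+\phi(1-z)\pm B(z).
\]
Thus $\Psi^-(z)=\Psi^+(1-z)$, and \eqref{G} gives the same $G$. Moreover $B(1)=-B(0)=0$, so $\Psi^+$ and $\Psi^-$ agree at $0$ and $1$. With the same $n$ and $\kappa$, the thresholds \eqref{q} agree.
\end{proof}

The order of the two elasticities and the choice of the reference drift are arbitrary. So each of the four curves in the regular case of Corollary \ref{four} is needed.

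\section{Conclusion}

We have asked how much of the shocks can be recovered from the optimal investment policy. At a fixed drift, the insensitivity to the jump law reported in \cite{NP} can be exact: large families of laws give the same threshold at every discount rate. For regular models, a second drift determines the exponent, and a second elasticity then separates demand shocks from cost shocks. Without regularity the same conclusions hold with three suitably chosen drifts at each elasticity.

These are uniqueness statements for exact data. We have not proved any stability estimate, and the results are compatible with a weak numerical dependence of the threshold on the jump law.

Two questions remain open. We do not know whether any two drifts suffice without regularity. We also do not know whether one curve determines the exponent, up to the reflection $z\mapsto1-z$, when the logarithmic jumps are bounded. The construction in Proposition \ref{one} uses exponential tails, so it does not decide this case.

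\section{Proofs}

\subsection{Proof of Lemma \ref{chords}}\label{pf:chords}

\begin{proof}
Let $z_0$ be the minimizer of $\Psi$, and $y_0=\Psi(z_0)$. Since $\Psi''>0$ and $\Psi$ blows up at both ends of $D$, there is an analytic bijection $\zeta:\R\to D$ with $\zeta'>0$ and
\[
\Psi(\zeta(w))=y_0+w^2 .
\]
Thus $z_\pm(y_0+w^2)=\zeta(\pm w)$ for $w>0$. Put
\[
P(y)=(y-\Psi(0))(y-\Psi(1))(y-\tilde\Psi(0))(y-\tilde\Psi(1)).
\]
By \eqref{ridge} we may differentiate \eqref{G} under the integral sign, for $t>0$:
\[
P\Big(\frac d{dt}\Big)G(t)=\frac1{2\pi\ii}\int_{\Re z=1/2}e^{t\Psi(z)}\frac{P(\Psi(z))}{z(1-z)}\,dz .
\]
The integrand has no poles, so we can move the line to $\Re z=z_0$. By \eqref{ridge}, the part outside a small neighborhood of $z_0$ contributes $O(e^{(y_0-c)t})$ as $t\to\infty$, for some $c>0$. Near $z_0$ we substitute $z=\zeta(w)$ and move the path to the imaginary axis, with an error of the same kind. The function
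\[
H(w)=\frac{P(y_0+w^2)\,\zeta'(w)}{\zeta(w)(1-\zeta(w))}
\]
is analytic on $\R$. If $H_k$ are its Taylor coefficients at $0$, Laplace's method gives the asymptotic expansion
\begin{equation}\label{watson}
e^{-y_0t}P\Big(\frac d{dt}\Big)G(t)\sim\frac1{2\pi}\sum_{k\ge0}(-1)^kH_{2k}\,t^{-k-1/2}\int_\R v^{2k}e^{-v^2}dv .
\end{equation}

Now consider the cross-ratio
\[
\chi(w)=\frac{\zeta(w)\,(1-\zeta(-w))}{\zeta(-w)\,(1-\zeta(w))},
\]
which is meromorphic near $\R$. It satisfies
\[
H(w)+H(-w)=P(y_0+w^2)\frac{\chi'(w)}{\chi(w)} .
\]
We have $\chi(0)=1$ if $z_0\notin\{0,1\}$, and $\chi(0)=-1$ otherwise. For large $w$ we have $\zeta(-w)<0$ and $\zeta(w)>1$, so $\chi(w)>1$. Hence $\chi$ is not constant, and some $H_{2k}$ is nonzero.

By \eqref{watson}, $y_0$ is then the exponential growth rate of $|P(d/dt)G|$. The same holds for the second model, so $G=\tilde G$ gives $y_0=\tilde y_0$. Comparing the expansions gives $H_{2k}=\tilde H_{2k}$ for all $k$. By analytic continuation, $\chi$ and $\tilde\chi$ have the same logarithmic derivative, and so $\tilde\chi=C\chi$ for a constant $C$. The values at $0$ give $|C|=1$, and the values at large $w$ give $C>0$. Thus $\tilde\chi=\chi$, and taking the logarithm of the modulus gives \eqref{xray}.
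\end{proof}

\subsection{Proof of Lemma \ref{small}}\label{pf:small}

\begin{proof}
Under the measure used in the proof of Proposition \ref{direct}, $Z_t$ is the sum of $bt+\sigma W_t$ and an independent compound Poisson process. Let $\nu$ be the L\'evy measure of the latter on $\R\setminus\{0\}$, and $\lambda$ its total mass. Put
\[
f(x)=\min(e^x,1),\qquad B=b+a,\qquad Y=Bt+\sigma W_t .
\]
Conditioning on the number of jumps gives, as $t\downarrow0$,
\[
G_a(t)=e^{(\mu_I-\lambda)t}\Big(\E[f(Y)]+t\int\E[f(x+Y)]\,\nu(dx)\Big)+O(t^2).
\]
The function $f$ is Lipschitz, and smooth away from $0$. So $\E[f(x+Y)]-f(x)$ is $O(\sqrt t)$ uniformly in $x$, and $o(\sqrt t)$ for each $x\ne0$. By dominated convergence, the integral equals $\int f\,d\nu+o(\sqrt t)$.

Expanding $f(Y)=e^{-Y^-}$ to third order in $Y^-=\max(-Y,0)$, we find
\[
\E[f(Y)]=1-\frac{\sigma\sqrt t}{\sqrt{2\pi}}+\Big(\frac B2+\frac{\sigma^2}4\Big)t-\Big(\frac{B^2}{2\sigma}+B\sigma+\frac{\sigma^3}3\Big)\frac{t^{3/2}}{\sqrt{2\pi}}+O(t^2).
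\]
Hence the coefficient of $\sqrt t$ in $G_a$ determines $\sigma$. The coefficient of $t^{3/2}$ is
\[
-\frac{(b+a+\sigma^2)^2}{2\sigma\sqrt{2\pi}}+C,
\]
with $C$ independent of $a$. Its difference at two values of $a$ is a nonconstant affine function of $b$, and so it determines $b$.
\end{proof}

\subsection{Proof of Lemma \ref{decay}}\label{pf:decay}

\begin{proof}
Let $\Phi$ map the region conformally onto the half-strip $\{0<x<1,\ y>0\}$, sending $K$ to the left side and $K'$ to the right side. The slopes of the two curves tend to zero and their distance tends to $d$. For such a region, the distortion inequalities of Ahlfors and Warschawski \cite{Warschawski} give
\begin{equation}\label{distortion}
\frac{\Im\Phi(z)}{\Im z}\longrightarrow\frac1d\qquad\text{uniformly as }z\to\infty .
\end{equation}
Put $f=F\circ\Phi^{-1}$ and $\varepsilon(y)=\Im\eta(\Phi^{-1}(1+\ii y))$. Then $f$ is real on the left side, and $fe^{\ii\varepsilon}$ is real on the right side. The function $\varepsilon$ is analytic for $y>0$, and it is $O((1+y)^{-2})$ by \eqref{distortion}.

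Let $v$ be the Poisson integral, in the full strip $0<x<1$, of the boundary values $0$ on the left and $\varepsilon(|y|)$ on the right. The Poisson kernel decays exponentially, so $v=O((1+|y|)^{-2})$. By odd reflection $v$ is harmonic for $|x|<1$, and the interior gradient estimate gives
\[
|\nabla v|\le\frac{C}{(1+|y|)^2(1-|x|)} .
\]
Choose $u$ so that $u+\ii v$ is holomorphic. Integrating first along $x=0$ and then horizontally, we get
\begin{equation}\label{u}
|u(x+\ii y)|\le C+\frac{C}{(1+|y|)^2}\log\frac1{1-x},\qquad0\le x<1 .
\end{equation}
For $y>0$, the function $u+\ii v$ is continuous up to the right side, because $\varepsilon$ is analytic there.

The function $fe^{u+\ii v}$ is real on both sides of the half-strip. By Schwarz reflection it extends to a holomorphic function of period $2$ on the upper half-plane, which we write as
\[
\sum_{j\in\mathbb Z}c_je^{\ii\pi j(x+\ii y)} .
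\]
Since $f\to0$, the bound \eqref{u} shows that the integral of its modulus over a period tends to $0$ as $y\to\infty$. Hence $c_j=0$ for $j\le0$. As $F\not\equiv0$, there is a least $m\ge1$ with $c_m\ne0$. Since $u$ is bounded on $x=0$,
\[
\log|f(\ii y)|=-\pi my+O(1)\qquad\text{as }y\to\infty .
\]
Together with \eqref{distortion}, this proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Borg}
G.~Borg.
\newblock Eine Umkehrung der Sturm-Liouvilleschen Eigenwertaufgabe.
\newblock {\em Acta Mathematica}, 78:1--96, 1946.

\bibitem{BH}
G.~Bouzianis and L.~P. Hughston.
\newblock Determination of the L\'evy exponent in asset pricing models.
\newblock arXiv:1811.07220, 2018.

\bibitem{Boyarchenko}
S.~Boyarchenko.
\newblock Irreversible decisions and record-setting news principles.
\newblock {\em American Economic Review}, 94:557--568, 2004.

\bibitem{BMS}
M.~Sh. Braverman, C.~L. Mallows, and L.~A. Shepp.
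\newblock Characterization of probability law by absolute moments of its partial sums.
\newblock {\em Teoriya Veroyatnostei i ee Primeneniya}, 40(2):270--285, 1995.

\bibitem{DP}
A.~Dixit and R.~Pindyck.
\newblock {\em Investment Under Uncertainty}.
\newblock Princeton University Press, 1994.

\bibitem{EH}
E.~Ekstr\"om and D.~Hobson.
\newblock Recovering a time-homogeneous stock price process from perpetual option prices.
\newblock {\em Annals of Applied Probability}, 21:1102--1135, 2011.

\bibitem{FM}
J.~Fajardo and E.~Mordecki.
\newblock Pricing derivatives on two-dimensional L\'evy processes.
\newblock {\em International Journal of Theoretical and Applied Finance}, 9:185--197, 2006.

\bibitem{GM}
R.~J. Gardner and P.~McMullen.
\newblock On Hammer's X-ray problem.
\newblock {\em Journal of the London Mathematical Society (2)}, 21:171--175, 1980.

\bibitem{HK}
D.~Hobson and M.~Klimmek.
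\newblock Constructing time-homogeneous generalised diffusions consistent with optimal stopping values.
\newblock arXiv:1005.0160, 2010.

\bibitem{IC}
A.~I. Il'inskii and G.~P. Chistyakov.
\newblock On the problem of characterizing probability distributions by absolute moments of partial sums.
\newblock {\em Theory of Probability and its Applications}, 42(3):426--432, 1998.

\bibitem{Klimmek}
M.~Klimmek.
\newblock Parameter dependent optimal thresholds, indifference levels and inverse optimal stopping problems.
\newblock arXiv:1302.2769, 2013.

\bibitem{Kou}
S.~G. Kou.
\newblock A jump-diffusion model for option pricing.
\newblock {\em Management Science}, 48:1086--1101, 2002.

\bibitem{Kwasnicki}
M.~Kwa\'snicki.
\newblock Random walks are determined by their trace on the positive half-line.
\newblock {\em Annales Henri Lebesgue}, 3:1389--1397, 2020.

\bibitem{LL}
L.~D. Landau and E.~M. Lifshitz.
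\newblock {\em Mechanics}.
\newblock Pergamon Press, third edition, 1976.

\bibitem{Lewis}
A.~L. Lewis.
\newblock A simple option formula for general jump-diffusion and other exponential L\'evy processes.
\newblock Working paper, 2001.

\bibitem{MS}
R.~McDonald and D.~Siegel.
\newblock The value of waiting to invest.
\newblock {\em Quarterly Journal of Economics}, 101:707--727, 1986.

\bibitem{Mordecki}
E.~Mordecki.
\newblock Optimal stopping and perpetual options for L\'evy processes.
\newblock {\em Finance and Stochastics}, 6:473--493, 2002.

\bibitem{NP}
C.~Nunes and R.~Pimentel.
\newblock Analytical solution to an investment problem under uncertainties with shocks.
\newblock arXiv:1509.04135, 2015.

\bibitem{Sato}
K.~Sato.
\newblock {\em L\'evy Processes and Infinitely Divisible Distributions}.
\newblock Cambridge University Press, 1999.

\bibitem{Warschawski}
S.~E. Warschawski.
\newblock On conformal mapping of infinite strips.
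\newblock {\em Transactions of the American Mathematical Society}, 51:280--335, 1942.

\end{thebibliography}
\end{document}
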